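# Mining the Most Significant Connected Subgraph Exactly in Random Graphs of Large Constant Average Degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arora, Sachan and Bhattacharya studied the problem of finding the connected subgraph with the largest chi-square statistic in a vertex labeled graph. For $l$ discrete labels, their guarantee of an exact answer in linear time needs a random graph with $\omega(l\,n\ln n)$ edges. We show that a linear number of edges suffices. Our input is an Erdős-Rényi graph of average degree $d$, added to a possibly empty base graph of maximum degree at most $d$. The labels and the base graph are fixed before the random edges are drawn. For every fixed discrete null model and every $d$ above a constant depending on it, we give an algorithm that is always correct and runs in expected linear time. For the uniform null model, $d\ge C\,l\ln l$ suffices, with $C$ an absolute constant. When base graphs are allowed, this order in $l$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also treat continuous labels of fixed dimension $k$ whose significance is not concentrated on few vertices, as well as Gaussian null labels. For $d$ above a suitable constant, we find the exact optimum in expected time $O(dn+n^k+n\log n)$.

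**Keywords:** Graph mining; Chi-square; Connected subgraphs; Sparse random graphs; Expected running time

## 1. MOTIVATION

Given a network with observations at its vertices, an analyst often wants the contiguous region that departs most from a null model. Arora, Sachan and Bhattacharya [4] formalized this as the *most significant connected subgraph* (MSCS) problem. For $l$ discrete labels, they contract the edges between equally labeled vertices and search the resulting super-graph exhaustively. Their main guarantee is that this is exact and takes linear time on Erdős-Rényi graphs with $n$ vertices and $\omega(l\,n\ln n)$ edges. For continuous labels, their method has no guarantee of exactness.

Contraction needs the factor $\ln n$. At constant average degree $d$, about an $e^{-d/l}$ fraction of a class of size $n/l$ has no neighbor in that class, so the super-graph has linear size. An exact algorithm must then decide which of these stray vertices are worth connecting, and through which other vertices. These decisions form a covering problem, and the nonlinear objective couples all of them.

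We show that the decisions can still be made exactly and quickly. In the following results, $l$ and $k$ are fixed. The input is an Erdős-Rényi graph of average degree $d$ together with any base graph of maximum degree at most $d$. The labels and the base graph do not depend on the random edges.

1. **Discrete labels.** For every fixed null model, every labeling and every $d$ above a constant depending on the null model, an MSCS is found in expected linear time. For the uniform null model, $d\ge C\,l\ln l$ suffices. The required number of edges thus drops from $\omega(l\,n\ln n)$ to $O(l\,n\ln l)$ (Conclusion 1).
2. **Top-$t$ subgraphs.** If every label that occurs has linearly many vertices, a large constant degree also gives the top $t$ disjoint subgraphs in expected linear time, for every $t$ (Conclusion 2).
3. **Continuous labels.** For diffuse labels in $\mathbb R^k$ (Definition 2) and for Gaussian null labels, a large constant degree gives an exact MSCS in expected time $O(dn+n^k+n\log n)$ (Conclusion 3).
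4. **Optimality.** For the uniform null model and large $l$, we locate the threshold of tractability within a factor $2+\varepsilon$. For fixed $d\ge(2+\varepsilon)l\ln l$, the expected time is linear outside an event of vanishing probability. For integers $d$ between an absolute constant and $l\ln l$, suitable base graphs make the problem intractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Conclusions 4 and 5). These two results are for independently drawn edges.

Our algorithms are deterministic and correct on every input. The random model is used only to bound their running time.

Section 2 gives the definitions and Section 3 discusses earlier work. Section 4 presents and analyzes the algorithms, Section 5 treats the threshold, and Section 6 lists what remains open.

## 2. PROBLEM STATEMENT

Let $G=(V,E)$ have $n$ vertices and $m$ edges. We write $N(v)$ for the set of neighbors of $v$, and $N[S]$ for $S$ together with its neighbors. A nonempty set is *connected* if it induces a connected subgraph. Each vertex carries a vector $z_v$, and we assume that not all of these are zero. For nonempty $S\subseteq V$, put

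$$z(S)=\sum_{v\in S}z_v,\qquad X^2(S)=\frac{\|z(S)\|^2}{|S|}.\tag{1}$$

**DEFINITION 1.** An *MSCS* is a connected set maximizing $X^2$. A *top-$t$ set of significant subgraphs* (TSSS) is obtained by the iteration in [4]: find an MSCS, delete it, and repeat until $t$ sets are found or no vertex is left. Ties may be broken arbitrarily.

**PROBLEM 1.** Given a labeled graph, find an MSCS or a TSSS.

We count arithmetic operations on reals, including square roots, at unit cost.

### 2.1 Discrete Labeling

There are $l\ge2$ labels with positive null probabilities $p_1,\dots,p_l$. Let $A_i$ be the class of vertices with label $i$, and put

$$n_i=|A_i|,\qquad \sigma_i=1/p_i-1,\qquad \sigma=\max_i\sigma_i.$$

Give each vertex of $A_i$ the vector $z^{(i)}\in\mathbb R^l$ whose $j$-th coordinate is $(\mathbf 1_{i=j}-p_j)/\sqrt{p_j}$. If $S$ has $Y_j$ vertices of label $j$, then Eq. (1) is Pearson's statistic

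$$X^2(S)=\sum_j\frac{Y_j^2}{|S|p_j}-|S|.\tag{2}$$

### 2.2 Continuous Labeling

Here $z_v\in\mathbb R^k$ is a vector of z-scores, and Eq. (1) is the statistic of [4]. Let $\Lambda$ be the maximum of $X^2$ over all nonempty sets, connected or not.

**DEFINITION 2.** A labeling is *$\alpha$-diffuse* if $\sum_{v\in S}\|z_v\|^2\le\Lambda/64$ whenever $|S|\le\alpha n$.

By Cauchy-Schwarz, such small sets also satisfy $X^2(S)\le\Lambda/64$.

### 2.3 Random Graph Model

Let $8\le d\le n$ and $\rho=d/n$. First fix the labels and a *base graph* $H$ on $V$ of maximum degree at most $d$. Then draw a random graph $R$ and let $G=H\cup R$. In the *binomial model*, each pair is an edge of $R$ independently with probability $\rho$. In the *fixed-size model*, $R$ is uniform among the graphs with $\rho\binom n2$ edges. An empty $H$ gives the usual Erdős-Rényi graphs. The expected size of $G$ is $\Theta(dn)$.

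Section 4 covers both models through one inequality.

**LEMMA 1.** *Let $F,F',F''$ be disjoint sets of vertex pairs with $|F|\le n$, and let $x\ge1$. Suppose that $F''$ is empty or that $F\cup F'$ contains at most half of all pairs. Then*

$$\mathbb E\big[\mathbf 1_{F\subseteq R}\,\mathbf 1_{F'\cap R=\emptyset}\,x^{|F''\cap R|}\big]\le\rho^{|F|}\,e^{-\rho|F'|/2}\,e^{2\rho(x-1)|F''|}.$$

PROOF. In the binomial model this follows from independence. In the fixed-size model, $F\subseteq R$ has probability at most $\rho^{|F|}$. Given this event, at least half of the edges remain to be placed. So each pair of $F'$ in turn is absent with conditional probability at most $1-\rho/2$. Given both events, any $j$ pairs of $F''$ are all present with probability at most $(2\rho)^j$. Now expand $x^{|F''\cap R|}=\sum_{J\subseteq F''\cap R}(x-1)^{|J|}$. □

## 3. RELATED WORK

The closest work is [4], which was developed into the GARUDA system [5]. Among exact methods for connected scan statistics, GraphScan [20] takes exponential time in the worst case. The color-coding algorithms of Cadena, Chen and Vullikanti [7] are exponential in a measure of the solution size. For the linear objective, known as maximum-weight connected subgraph, El-Kebir and Klau [11] give reduction and decomposition rules. Hajiaghayi and Mittal [15] recently obtained subexponential time for it on all graphs. We know of no earlier exact polynomial-time guarantee for the MSCS on random graphs of large constant average degree.

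Several of our tools are established ideas. Reducing a convex score to linear ones appears for scan statistics in [1, 17], and for convex combinatorial optimization in [18]. Combining independent choices through a hyperplane arrangement is the usual way to handle Minkowski sums [14]. Fixing a large core and searching the small remaining components goes back to Alon and Kahale [3]; see also Feige and Ofek [13]. Pairing a certified fast algorithm with a rarely used slow one follows Dyer and Frieze [9] and Coja-Oghlan [8]. Scott and Sorkin [19] obtain linear expected time for sparse constraint problems. Adding random edges to a fixed graph is the model of [6, 16].

Our contribution is to find cores that provably lie in the chi-square optimum, to control the remaining pieces even after earlier optima are deleted, and to show that the resulting density has the right order.

## 4. ALGORITHM

### 4.1 Outline of the Algorithm

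We find a constant number of large connected sets, called *cores*, one of which must lie in the MSCS. Once a core is fixed, the connectivity constraint splits over *pieces* of the remaining graph. Each piece is solved in time exponential in the number of its vertices that have no neighbor in the core. That number has a rapidly decaying tail. If a test on the cores fails, we run a fallback algorithm.

The algorithms take a constant $0<\alpha\le1/2$, and we put $\gamma=\alpha/16$. Constants in $O(\cdot)$ may depend on $l$, $k$ and $\alpha$. We assume $n\ge2/\gamma$, since smaller inputs can be searched exhaustively.

### 4.2 Linear Weights

For a vector $\xi$, define the weights $w_\xi(v)=\langle\xi,z_v\rangle-1$, and let $w_\xi(T)$ be their sum over $T$. If $X^2(S)>0$, put $\theta_S=z(S)/|S|$ and $\xi_S=2\theta_S/\|\theta_S\|^2$.

**LEMMA 2.** *Let $S$ be an MSCS and $w=w_{\xi_S}$.*

*(a) Every connected $T$ with $w(T)\ge w(S)$ is an MSCS and has $|T|=|S|$.*

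*(b) If a connected set of vertices of nonnegative weight meets $N[S]$, it lies in $S$.*

*(c) If $v\in S$ and $w(v)\le0$, then $S\setminus\{v\}$ is nonempty and disconnected.*

PROOF. Write $\theta=\theta_S$. For every nonempty $T$,

$$\|\theta\|^2w(T)=X^2(T)-|T|\,\Big\|\theta-\frac{z(T)}{|T|}\Big\|^2.$$

In (a), this gives $X^2(T)\ge\|\theta\|^2w(T)\ge\|\theta\|^2w(S)=X^2(S)$. Equality must hold throughout. Hence $z(T)/|T|=\theta$ and $|T|\|\theta\|^2=|S|\|\theta\|^2$.

Adding to $S$ an outside neighbor of nonnegative weight would contradict (a), which proves (b). In (c), the set $S\setminus\{v\}$ is nonempty because $w(S)>0$, and it would contradict (a) if it were connected. □

**LEMMA 3.** *For discrete labels, let $X^2(S)>0$ and let $i$ maximize $Y_i/p_i$. Then*

$$X^2(S)\le Y_i/p_i-|S|\le\sigma_iY_i,$$

*and label $i$ has positive weight under $\xi_S$.*

PROOF. Direct computation gives $\langle z(S),z^{(j)}\rangle=Y_j/p_j-|S|$. The average of $\langle z(S),z_v\rangle$ over $v\in S$ is $X^2(S)$, which gives the first inequality. The second follows from $|S|\ge Y_i$. Dividing the first by $|S|$ gives $\langle\theta_S,z^{(i)}\rangle\ge\|\theta_S\|^2$, so the weight is at least 1. □

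### 4.3 Extension of a Core

Let $K$ be connected. The vertices of $N[K]\setminus K$ are *fringe* vertices, and those of $B(K)=V\setminus N[K]$ are *remote*. On $V\setminus K$, keep only the edges with a remote endpoint. The components of this graph are the *pieces*. For a piece $Q$, write $q=|Q|$ and $b=|Q\cap B(K)|$. If $b=0$, then $q=1$.

For $T\subseteq V\setminus K$, the set $K\cup T$ is connected exactly when every component of $G[T\cap B(K)]$ has a fringe neighbor in $T$. Call such a $T$ *feasible*. Each of these components lies in one piece together with all its neighbors. Therefore

$$T\text{ is feasible}\iff T\cap Q\text{ is feasible for every piece }Q.\tag{3}$$

We use the following standard fact [10]. For fixed $k$, an arrangement of $N$ hyperplanes in $\mathbb R^k$ has $O(N^k)$ faces and can be constructed in time $O(N^k+N\log N)$. A *cell* is an open full-dimensional face. We write $\binom q{\le j}=\sum_{i\le j}\binom qi$.

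**LEMMA 4.** *There is a procedure* EXTEND$(K)$ *that returns a connected set, which is an MSCS whenever some MSCS contains $K$. For a positive integer $a$ depending only on $l$ or $k$, its running time is as follows.*

*(a) For discrete labels, it is $O(n+m+\sum_Q\lambda(Q))$, where $\lambda(Q)=4^bq^a$.*

*(b) For continuous labels, it is $O(n+m+\Phi^k+\Phi\log\Phi)$, where $\lambda(Q)=q^a\binom q{\le2b}$ and $\Phi=\sum_Q\lambda(Q)^3$.*

PROOF. In both cases we build an arrangement in the space of $\xi$. For each cell and each piece, we choose a feasible subset of the piece that maximizes $w_\xi$ throughout the cell. The union of these subsets with $K$ is the *candidate* of the cell. We return the candidate with the largest $X^2$.

Suppose that an MSCS $S$ contains $K$, and take a cell whose closure contains $\xi_S$. By Eq. (3) and continuity, its candidate is connected and has weight at least that of $S$ under $\xi_S$. By Lemma 2(a), it is an MSCS. It remains to describe the two constructions.

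*Discrete labels.* First fix $\xi$ and a piece. Try each of the $2^b$ choices of remote vertices, and include all fringe vertices of nonnegative weight. The remote components still lacking a chosen fringe neighbor must be covered at minimum cost by the other fringe vertices. This is a weighted set cover problem with at most $b$ elements, and dynamic programming over subsets solves it in time $2^bq^{O(1)}$. So a best feasible subset is found in time $4^bq^{O(1)}$.

Let $\mathcal H_q$ be the arrangement of the zero sets of the nonconstant functions

$$\xi\mapsto\sum_ic_i\big(\langle\xi,z^{(i)}\rangle-1\big),\qquad c\in\{-q,\dots,q\}^l.$$

It has $q^{O(1)}$ cells. Within a cell, the weight order of the subsets of any piece of size $q$ is fixed. For each size $q$ that occurs and each cell of $\mathcal H_q$, solve all pieces of size $q$ at one point of the cell. Store the sum of the label counts of the solutions.

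If $q^*$ is the largest piece size, then $\mathcal H_{q^*}$ refines all these arrangements. The value of the candidate of one of its cells is obtained from at most $q^*$ stored sums. Evaluating all its cells takes time $(q^*)^{O(1)}$. Only the best candidate is written out.

*Continuous labels.* A *skeleton* of $Q$ is a feasible subset with at most $2b$ vertices. Every feasible $T\subseteq Q$ contains a skeleton with the same remote vertices: keep these and one fringe neighbor for each of their components.

Form a list for $Q$ as follows. Take the arrangement of the hyperplanes $w_\xi(v)=0$ for the fringe vertices $v\in Q$ with $z_v\ne0$. For each of its cells and each skeleton, list the skeleton together with all fringe vertices of $Q$ whose weight is positive on the cell. For every $\xi$, this list contains a best feasible subset of $Q$, as one sees from a cell whose closure contains $\xi$. The list has length $O(\lambda(Q))$ and is built in time $O(\lambda(Q))$.

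Now take the hyperplanes $w_\xi(T)=w_\xi(T')$, where $T,T'$ are in the same list and $z(T)\ne z(T')$. There are $O(\Phi)$ of them, and each list has a fixed best member on each cell. Traverse the cells depth first, maintaining the vector sum and the size of the candidate. On crossing a facet, rescan the lists that contributed its hyperplane. A piece contributes $O(\lambda(Q)^2)$ hyperplanes, each containing $O(\Phi^{k-1})$ facets, and a rescan costs $O(\lambda(Q))$. The traversal therefore costs $O(\Phi^k)$. □

### 4.4 Fallback Algorithm

Let $g=g(G)$ be the least positive integer such that any two disjoint sets of $g$ vertices are joined by an edge. Deleting vertices does not increase $g$.

**LEMMA 5.** *If $|A|\ge3g$, then a largest component $K$ of $G[A]$ satisfies $|K|\ge g$, $A\setminus K\subseteq B(K)$ and $|B(K)|<g$.*

PROOF. If every component had fewer than $g$ vertices, some union of components would have size in $[g,2g)$. It would have no edge to the rest of $A$, which has at least $g$ vertices. This is impossible, so $|K|\ge g$. No edge joins $K$ to $B(K)$, so $|B(K)|<g$. The inclusion holds because $K$ is a component of $G[A]$. □

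The procedure FALLBACK computes $g$ by exhaustive search. It examines all connected sets with fewer than $g$ vertices, runs EXTEND on all connected sets with exactly $g$ vertices, and returns the best set seen. It is always correct, because every larger connected set has a connected subset of size $g$.

### 4.5 Choice of the Cores

#### 4.5.1 Discrete Labels

**Algorithm 1 (Discrete Labels)**

1. For each label $i$ that occurs, find a largest component $K_i$ of $G[A_i]$. Put $L=\max_i\sigma_i|K_i|$.
2. Call $i$ *active* if $\sigma_in_i\ge L$.
3. If every active $i$ has $\sigma_i(n_i-|K_i|)<L$ and $|B(K_i)|\le\gamma n$, return the best EXTEND$(K_i)$ over the active labels.
4. Otherwise, run FALLBACK.

**LEMMA 6.** *If the test in line 3 succeeds, every MSCS $S$ contains $K_i$ for some active label $i$ of positive weight under $\xi_S$. Hence Algorithm 1 is always correct.*

PROOF. We have $X^2(K_j)=\sigma_j|K_j|$, so $X^2(S)\ge L$. The label $i$ of Lemma 3 has positive weight and satisfies $\sigma_iY_i\ge L$. It is therefore active, and the test gives $Y_i>n_i-|K_i|$. Thus $S$ meets $K_i$, and Lemma 2(b) gives $K_i\subseteq S$. □

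#### 4.5.2 Continuous Labels

Apply Lemma 2(b,c) to the complete graph. It shows that a set $S$ attaining $\Lambda$ consists of the vertices of positive weight under $\xi_S$, and that no vertex has weight zero. So $\Lambda$ is found in time $O(n^k+n\log n)$ by traversing the cells of the hyperplanes $w_\xi(v)=0$. Diffuseness can then be checked by sorting the norms.

Fix a finite set $\Xi\subseteq\mathbb R^k$ that has a point within distance $\sqrt\alpha/4$ of every vector of norm at most 3.

**Algorithm 2 (Continuous Labels)**

1. Rescale the labels so that $\Lambda=n$. If they are not $\alpha$-diffuse, go to line 4.
2. For $\eta\in\Xi$, let $A_\eta=\{v:\|z_v\|\le\alpha^{-1/2},\ w_\eta(v)\ge1/4\}$. Keep the sets with $|A_\eta|\ge\alpha n/2$, and find a largest component $K_\eta$ of each.
3. If $|B(K_\eta)|\le\gamma n$ for all kept sets, run EXTEND on each $K_\eta$. If some result has $X^2\ge n/2$, return the best result.
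4. Run FALLBACK.

**LEMMA 7.** *Algorithm 2 is always correct. If the labeling is $\alpha$-diffuse and $g\le\gamma n$, it does not reach line 4.*

PROOF. Suppose that the labeling is diffuse and that $|B(K_\eta)|\le\gamma n$ for all kept sets. We claim that every MSCS $S$ with $X^2(S)\ge n/2$ contains some $K_\eta$.

Write $\theta=\theta_S$ and $\xi=\xi_S$. Since $\|\theta\|^2\ge1/2$, we have $\|\xi\|\le3$. Let

$$P=\{v\in S:\langle\theta,z_v\rangle\ge\tfrac34\|\theta\|^2\}.$$

Then $w_\xi\ge1/2$ on $P$, and $\langle\theta,z(P)\rangle\ge|S|\|\theta\|^2/4$. Hence $X^2(P)\ge X^2(S)/16\ge n/32$, and diffuseness gives $|P|>\alpha n$. Fewer than $\alpha n/2$ vertices have norm above $\alpha^{-1/2}$, since $\lceil\alpha n/2\rceil$ such vertices would violate diffuseness.

Take $\eta\in\Xi$ within $\sqrt\alpha/4$ of $\xi$. On vertices of norm at most $\alpha^{-1/2}$, the weights $w_\eta$ and $w_\xi$ differ by at most $1/4$. So $|A_\eta\cap S|>\alpha n/2$, and $w_\xi\ge0$ on $A_\eta$. Since $|A_\eta\setminus K_\eta|\le\gamma n$, the set $S$ meets $K_\eta$. Lemma 2(b) proves the claim, and correctness follows from Lemma 4.

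Now let the labeling be diffuse and $g\le\gamma n$. Lemma 5 gives $|B(K_\eta)|\le\gamma n$. A set $S^*$ with $X^2(S^*)=n$ has more than $\alpha n\ge3g$ vertices. Its largest component $K$ omits fewer than $\gamma n$ of them. Diffuseness then gives

$$\|z(K)\|\ge\sqrt{n|S^*|}-\sqrt{n|S^*|/64}.$$

Thus $X^2(K)\ge49n/64$, and by the claim line 3 returns an MSCS. □

### 4.6 Analysis of the Size of the Pieces

Put $r=2$ for discrete labels and $r=13k$ for continuous labels. Our density condition is

$$d\ge C\,\frac r\alpha\,\ln\frac r\alpha.\tag{4}$$

We choose the absolute constant $C$ so large that Eq. (4) implies

$$\gamma d\ge100\,r\ln d.\tag{5}$$

This is possible because Eq. (4) gives $d/\ln d\ge(r/\alpha)\,C/(2+\ln C)$. In particular, $d$ exceeds $e^6$, $r$, $2e/\gamma$ and $2/\alpha+2$. We assume Eq. (4) for the rest of Section 4.

Before $R$ is drawn, fix at most $2/\alpha$ vertex sets, called *anchors*, each of size at least $\alpha n/2=8\gamma n$.

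**DEFINITION 3.** A vertex $v\in U$ is *starved in $U$* if $N(v)\cap A\subseteq U$ for some anchor $A$. The set $U$ is *deficient* if at least half of its vertices are starved in $U$. It is *linked* if it becomes connected when we join its vertices at distance at most 2 in $G$. Its maximal linked subsets are its *clusters*.

A vertex starved in $U$ is also starved in its cluster and in every superset of $U$. If $K$ is a component of $G[A]$ for an anchor $A$, then every vertex of $B(K)$ is starved in $B(K)$.

Define

$$\psi(W)=d^{|W|}e^{|N[W]|/d},\qquad\Psi=\sum_W\psi(W)^r,$$

where the sum runs over all nonempty linked deficient sets of size at most $2\gamma n$.

**LEMMA 8.** $\mathbb E\Psi\le4n\,e^{-\gamma d/2}$.

PROOF. A linked set $W$ of size $s$ lies in a tree $\Gamma\subseteq G$ with $u\le2s$ vertices. Fix a possible tree $\Gamma$, a subset $W$ of its vertices, at least $s/2$ vertices of $W$ that are to be starved, and an anchor for each of these. Given $\Gamma$, there are at most $(2/\alpha+2)^u\le d^u$ such choices.

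Let $F=E(\Gamma)\setminus E(H)$. Let $F'$ consist of the pairs joining a chosen starved vertex to a vertex of its anchor outside $\Gamma$. Let $F''$ consist of all other pairs joining $W$ to a vertex outside $\Gamma$. The configuration requires $F\subseteq R$ and $F'\cap R=\emptyset$. Moreover,

$$|F'|\ge\frac s2(8\gamma n-2s)\ge2\gamma ns,\qquad|F''|\le sn.$$

Since $s\le n/16$, the set $F\cup F'$ contains at most half of all pairs.

When the configuration occurs, $|N[W]|\le2s+ds+|F''\cap R|$. With $x=e^{r/d}\le1+2r/d$, this gives

$$\psi(W)^r\le(e^2d)^{rs}x^{|F''\cap R|}.$$

By Lemma 1, the configuration contributes at most $\rho^{|F|}(e^6d)^{rs}e^{-\gamma ds}$ to $\mathbb E\Psi$.

The sum of $\rho^{|F|}$ over all trees with $u$ vertices is at most $n4^u(2d)^u$. To see this, choose one of at most $4^u$ rooted plane trees and embed it vertex by vertex. Each vertex after the root is placed either at one of at most $d$ neighbors in $H$, with factor 1, or at one of at most $n$ other vertices, with factor $\rho$.

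Combining these bounds and using Eq. (5),

$$\mathbb E\Psi\le n\sum_{s\ge1}\sum_{u\le2s}(8d^2)^u(e^6d)^{rs}e^{-\gamma ds}\le2n\sum_{s\ge1}d^{8rs}e^{-\gamma ds}\le4n\,e^{-\gamma d/2}.\qquad\square$$

**LEMMA 9.** *Let $|U|\le2\gamma n$, and suppose that every cluster of $U$ is deficient. Let $K$ be a connected set in an induced subgraph of $G$, and suppose that its remote set in that subgraph lies in $U$. Then its pieces satisfy*

$$\sum_Q\lambda(Q)=O(n+d^a\Psi)\quad\text{(discrete)},\qquad\sum_Q\lambda(Q)^{6k}=O(n+d^{6ka}\Psi)\quad\text{(continuous)}.$$

*Both right-hand sides have expectation $O(n)$, uniformly in $d$.*

PROOF. Pieces with $b=0$ contribute at most $n$. The remote part of any other piece is linked, because every edge of the piece has a remote endpoint. It therefore lies in one cluster $W$, and $Q\subseteq N[W]$. We have

$$q^a\le a!\,d^ae^{q/d},\qquad4^b\le d^b,\qquad\binom q{\le2b}\le d^{2b}(1+1/d)^q.$$

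So $\lambda(Q)$ is $O(d^a\psi(W))$ in the discrete case and $O(d^a\psi(W)^2)$ in the continuous case. At most $|W|\le\psi(W)$ pieces belong to $W$. Summing over the clusters proves the two bounds. The expectations follow from Lemma 8, since every fixed power of $d$ is $O(e^{\gamma d/2})$. □

It remains to pay for the rare graphs on which the tests fail. Put

$$h=\max\{g(G),\gamma n\},\qquad M=(e/\gamma)^h.$$

Both $\binom n{\le h}$ and $4^h$ are at most $M$. Every call of EXTEND made by our algorithms has at most $h$ remote vertices. Such a call costs $n^{O(1)}M$ for discrete labels. For continuous labels, $\lambda(Q)\le n^aM^2$, so it costs $n^{O(1)}M^{12k}$. FALLBACK computes $g$ in time $n^{O(1)}M^2$ and makes at most $M$ calls. Hence, on every input,

$$\text{Algorithms 1 and 2 take time at most }n^{O(1)}M^r.\tag{6}$$

Let $\mathcal E$ be the event that $g(G)\le\gamma n$ and no deficient set has size in $(\gamma n,2\gamma n]$.

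**LEMMA 10.** $\mathbb E[M^r\mathbf 1_{\neg\mathcal E}]\le4e^{-\gamma n/2}$.

PROOF. First suppose that $g=s+1>\gamma n$, so that $s\ge\gamma n/2\ge1$. Then $M^r\le d^{2rs}$, and some two disjoint $s$-sets have no edge between them. By Lemma 1, this has probability at most

$$\binom ns^2e^{-\rho s^2/2}\le d^{2s}e^{-\gamma ds/4}.$$

Next suppose that $g\le\gamma n$ and that a deficient set has size $s\in(\gamma n,2\gamma n]$. Then $M^r\le d^{rs}$. As in Lemma 8, the starved vertices and their anchors specify at least $2\gamma ns$ absent pairs. The probability is therefore at most

$$\binom nsd^se^{-\gamma ds}\le d^{2s}e^{-\gamma ds}.$$

By Eq. (5), each value of $s$ contributes at most $e^{-s}$ in each case. Summing over $s\ge\gamma n/2$ proves the lemma. □

By Eq. (6), the graphs outside $\mathcal E$ contribute only $O(1)$ to the expected running time.

### 4.7 Time Complexity of the Algorithm

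All statements here refer to either model of Section 2.3, with any base graph allowed there.

**CONCLUSION 1 (DISCRETE LABELS).** *Suppose that $\max_i\sigma_in_i\ge\alpha\sigma n$ and that Eq. (4) holds with $r=2$. Then Algorithm 1 finds an MSCS in expected time $O(dn)$.*

*Every labeling satisfies the first hypothesis with $\alpha=(\min_i\sigma_i)/(l\sigma)$. For the uniform null model this is $1/l$, and $d\ge4C\,l\ln l$ suffices.*

PROOF. Take as anchors the classes of size at least $\alpha n/2$, and assume $\mathcal E$. The class maximizing $\sigma_in_i$ is an anchor, so Lemma 5 gives $L\ge(\alpha-\gamma)\sigma n$. Every active class is therefore an anchor. For such a class, Lemma 5 gives

$$n_i-|K_i|\le|B(K_i)|<\gamma n.$$

Since $\gamma\sigma n<L$, the test succeeds.

Apply Lemma 9 with $U=B(K_i)$, all of whose vertices are starved. The time on $\mathcal E$ is $O(n+m+d^a\Psi)$, whose expectation is $O(dn)$. Lemma 10 handles the other graphs. The last assertions hold because some class has at least $n/l$ vertices. □

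Deleting an MSCS makes the remaining vertex set depend on the random edges, so Conclusion 1 cannot simply be iterated. Appendix A controls this dependence. It is the reason that a deficient set may contain vertices that are not starved.

**CONCLUSION 2 (TOP-$t$ SUBGRAPHS).** *Suppose that every discrete label that occurs has $\sigma_in_i\ge\alpha\sigma n$, and that Eq. (4) holds with $r=2$. Then a TSSS can be found in expected time $O(dn)$, with a constant independent of $t$.*

**CONCLUSION 3 (CONTINUOUS LABELS).** *Algorithm 2 finds an MSCS in expected time $O(dn+n^k+n\log n)$ in each of the following cases.*

*(a) The labeling is $\alpha$-diffuse, and Eq. (4) holds with $r=13k$.*

*(b) The labels are independent standard Gaussian vectors, and $d\ge d_k$. Here $d_k$ and the parameter $\alpha$ are suitable constants depending only on $k$, and the expectation is also over the labels.*

PROOF. (a) The $O(1)$ kept sets $A_\eta$ depend only on the labels. Treat each separately as a single anchor. If $g\le\gamma n$, then Lemma 7 excludes FALLBACK, and Lemma 9 applies with $U=B(K_\eta)$. There are at most $n$ pieces, so

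$$\Phi^k\le n^{k-1}\sum_Q\lambda(Q)^{3k},\qquad\Phi\ln\Phi\le\Phi\ln n+\frac{\Phi^2}n\le\Phi\ln n+\sum_Q\lambda(Q)^6.$$

Restricted to this event, these have expectations $O(n^k)$ and $O(n\log n)$. Lemma 10 handles the case $g>\gamma n$.

(b) A standard normal variable exceeds 1 with probability above $0.15$. Except with exponentially small probability, at least $n/10$ vertices have first coordinate above 1. This set shows that $\Lambda\ge n/10$.

For $s=\lfloor\alpha n\rfloor$, we have $\mathbb Ee^{\chi^2(ks)/4}=2^{ks/2}$. By Markov's inequality and a union bound, some $s$-set has $\sum\|z_v\|^2>n/640$ with probability at most

$$(e/\alpha)^{\alpha n}\,2^{k\alpha n/2}\,e^{-n/2560}.$$

So there is an absolute $c>0$ such that, for all $\alpha$ small enough in terms of $k$, diffuseness fails with probability $O(e^{-cn})$.

Choose such an $\alpha$ with $r\gamma\ln(e/\gamma)<c/2$, and define $d_k$ by Eq. (4). For any fixed labeling, Eq. (6) and Lemma 10 bound the expected time by $n^{O(1)}(e/\gamma)^{r\gamma n}\le n^{O(1)}e^{cn/2}$. Labelings that are not diffuse thus contribute $O(1)$, and (a) covers the others. □

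## 5. THE DENSITY THRESHOLD

In this section the null model is uniform, $R$ is binomial, and $l$ and $d$ are fixed as $n$ grows. If an event of vanishing probability may be excluded, the constant in Conclusion 1 can be made explicit.

**CONCLUSION 4.** *For every $\varepsilon>0$ there is an $l_0$ such that the following holds for $l\ge l_0$ and $d\ge(2+\varepsilon)l\ln l$. For every labeling and base graph, there is an event of probability $1-o(1)$ conditional on which Algorithm 1, with $\alpha=1/l$, has expected time $O(n)$.*

The proof is in Appendix B. Reducing the degree by a factor $2+\varepsilon$ makes the problem hard.

**CONCLUSION 5.** *There is an absolute constant $D$ with the following property. Let $l\ge2$, and let $d$ be an integer with $de^{-d/l}\ge D$. Suppose that a randomized polynomial-time algorithm finds an MSCS of $H\cup R$ with probability at least $2/3$, for every $H$ of maximum degree at most $d$ and every labeling with all $n_i\ge n/(2l)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

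*For large $l$, the condition on $d$ holds throughout $2D\le d\le l\ln l$.*

PROOF. For some $\varepsilon_0>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within a factor $1+\varepsilon_0$ [2]. Let $J$ be a cubic graph with $\mu$ edges and cover number $\tau\ge\mu/3$. We may assume that $\mu$ is large and $D\ge16$. Put $\beta=\lfloor(d-1)/3\rfloor\ge d/4$ and $\nu=\mu^3$.

*Construction.* The base graph has four kinds of vertices.

- The *spine* is a path of $\nu$ vertices with label 1.
- Each edge of $J$ has $\beta$ *elements* with label 1.
- Each vertex of $J$ has a *selector* with label 2. It is adjacent to its own spine vertex and to the elements of its three edges.
- Isolated *padding* vertices bring each of the classes $2,\dots,l$ to size $\nu-1$.

The maximum degree is at most $d$, and $n=l\nu+O(\mu)$. Draw $R$ and run the algorithm.

*The random edges.* With probability $1-O(\mu^2/n)$, no random edge has both ends among the elements and selectors, and no vertex has random edges to two elements.

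Call an element *lonely* if it has no edge to the spine. Elements are lonely independently, with probability tending to $e^{-d/l}$. The number of lonely elements of an edge of $J$ is thus binomial with mean at least $D/5$. Call the edge *poor* if this number is below 3. Choose $D$ so that this has probability at most $\varepsilon_0/30$. By Markov's inequality, with probability at least $0.9$ there are at most $\varepsilon_0\mu/3\le\varepsilon_0\tau$ poor edges.

With probability above $1/2$, all these events hold and the output $S$ is an MSCS. Assume that this is so.

*The value of $S$.* The spine shows that $X^2(S)\ge(l-1)\nu$. The other classes have only $\nu-1$ vertices, so the label in Lemma 3 is 1. Put $y=|S|-Y_1$. That lemma gives $(l-1)\nu\le(l-1)Y_1-y$, so $Y_1\ge\nu$ and $y=O(\mu)$.

For any set, Eq. (2) can be written as

$$X^2=(l-1)Y_1-(l+1)y+\frac l{Y_1+y}\Big(y^2+\sum_{j\ge2}Y_j^2\Big).$$

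The last term is nonnegative, and it is $o(1)$ for $S$. Compare $S$ with the connected set formed by $A_1$ and the selectors of a minimum cover. All the other terms are integers, so

$$(l-1)(n_1-Y_1)+(l+1)y\le(l+1)\tau.\tag{7}$$

*Extracting a cover.* Let $Z$ be the set of vertices of $J$ whose selectors lie in $S$. Consider an edge that is neither poor nor covered by $Z$, and take three of its lonely elements. Each is either absent from $S$, or has in $S$ a padding neighbor that is adjacent to no other element. So the edge accounts for at least $3(l-1)\ge l+1$ on the left of Eq. (7).

These contributions are disjoint from one another and from the contribution $(l+1)|Z|$ of the selectors. Hence at most $\tau-|Z|$ uncovered edges are not poor. Adding to $Z$ one endpoint of every uncovered edge gives a cover of size at most $(1+\varepsilon_0)\tau$. Repeating the experiment and keeping the smallest cover proves $\mathrm{NP}\subseteq\mathrm{BPP}$.

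Finally, $de^{-d/l}$ is unimodal in $d$. For large $l$ it is at least $D$ at $d=2D$, and also at $d=l\ln l$, where it equals $\ln l$. □

## 6. CONCLUSIONS AND FUTURE WORK

Exact mining does not require the label classes to be connected. For the uniform null model and labels fixed in advance, $O(l\,n\ln l)$ random edges give an MSCS in expected linear time, in place of the $\omega(l\,n\ln n)$ edges of [4]. A linear number of edges also suffices for the TSSS when all classes are large, and gives an exact algorithm with polynomial expected time for diffuse continuous labels.

Several questions remain. Our hardness proof uses the base graph, so it does not apply to a pure Erdős-Rényi graph. A factor $2+\varepsilon$ separates Conclusions 4 and 5. We have not analyzed the Barabási-Albert model, which [4] also considers. Finally, our hidden constants grow quickly with $l$ and $k$, and we have not evaluated the algorithms experimentally.

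## APPENDIX

## A. PROOF OF CONCLUSION 2

*The procedure.* While more than $\gamma n$ vertices remain and fewer than $t$ sets have been found, run Algorithm 1 on the remaining graph and delete its output. Each such *round* uses the current class sizes but the original threshold $\gamma n$.

If more sets are needed, treat each remaining component separately, finding and deleting an MSCS by exhaustive search until nothing is left. The values obtained within one component are nonincreasing. So the rest of a TSSS consists of the sets with the highest values, with ties inside a component broken in order of deletion. Linear-time selection finds them.

This procedure is always correct, and it obeys the bound in Eq. (6). Take the nonempty classes as anchors. By Lemma 10, it suffices to bound the time on $\mathcal E$. Below, $A_i$ and $n_i$ refer to the original classes. Starvation and clusters refer to the original graph, while $K_i$ and $B(K_i)$ refer to the current graph.

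*The invariant.* Before each round there are a set $I$ of labels and a vertex set $U$ with the following properties.

1. For $i\in I$, the deleted vertices of $A_i$ lie in $U$. For $i\notin I$, the remaining vertices of $A_i$ lie in $U$.
2. Each vertex of $U$ that is not starved in $U$ has a *partner*: an already deleted neighbor that lies in $U$ and is starved in $U$. Distinct vertices have distinct partners.
3. $|U|\le\gamma n$.

Initially, $I$ consists of the labels that occur, and $U$ is empty. Property 2 implies that $U$ and all its clusters are deficient. By Properties 1 and 3, more than $\gamma n$ vertices remain exactly when $I\ne\emptyset$.

*One round.* Suppose that $I\ne\emptyset$. Each $j\in I$ retains at least $n_j-\gamma n\ge3g$ vertices. By Lemma 5,

$$|K_j|\ge n_j-2\gamma n\ge g,\qquad|B(K_j)|<\gamma n.$$

Thus $L\ge(\alpha-2\gamma)\sigma n>\gamma\sigma n$. Labels outside $I$ are therefore inactive, and the test succeeds.

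Let $S$ be the output, and use the weights given by $\xi_S$. By Lemma 6, $S$ contains $K_i$ for some $i\in I$ of positive weight. For every other $j\in I$, an edge joins $K_j$ to $K_i$, since both have at least $g$ vertices. So Lemma 2(b) gives $K_j\subseteq S$ whenever label $j\in I$ has nonnegative weight.

Enlarge $U$ in two steps. First add the sets $B(K_j)$, for $j\in I$, one at a time. A neighbor in $A_j$ of a vertex of $B(K_j)$ was either deleted earlier or lies in $B(K_j)$. Hence all vertices of $B(K_j)$ are starved once this set has been added.

Then add the vertices of $S$ that have negative weight and lie in the fringe of $K_i$. Consider a breadth-first forest of $G[S]$ grown from $K_i$. By Lemma 2(c), each of these vertices has a child in the forest. The child lies in $S\cap B(K_i)$, so it is starved and can serve as the partner. These children are distinct. They also differ from all earlier partners, which were deleted before this round. In particular, this step adds at most $|B(K_i)|$ vertices.

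Each addition has at most $\gamma n$ vertices and leaves $U$ deficient. Since $\mathcal E$ excludes deficient sets with size in $(\gamma n,2\gamma n]$, we still have $|U|\le\gamma n$ after each addition.

Finally, remove from $I$ the labels of nonnegative weight. For such a label $j$, the vertices surviving the round lie in $B(K_j)\subseteq U$. For a label that stays in $I$, each newly deleted vertex is either remote from $K_i$ or a fringe vertex of negative weight, so it lies in $U$. The invariant is restored.

*The time.* Label $i$ leaves $I$, so there are at most $l$ rounds. By Lemma 9 with the enlarged $U$, each takes time $O(n+m+d^a\Psi)$.

Once $I$ is empty, each remaining component lies in a cluster $W$ of $U$. Exhaustive search on all components within $W$ costs $2^{|W|}|W|^{O(1)}=O(\psi(W))$. So the last phase takes time $O(n+m+\Psi)$. Lemma 8 completes the proof. □

## B. PROOF OF CONCLUSION 4

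Choose $0<\delta\le1/16$ with $(1-3\delta)(2+\varepsilon)\ge2+\varepsilon/2$.

We use the giant component theorem [12]. For fixed $c>1$, the largest component of a binomial random graph with $N$ vertices and edge probability $(c+o(1))/N$ has $(1-x+o(1))N$ vertices with probability $1-o(1)$. Here $x\in(0,1)$ solves $x=e^{-c(1-x)}$. Passing to subsequences extends this to $c$ varying in a compact subset of $(1,\infty)$.

*The test succeeds.* Apply the theorem to $R[A_i]$ for each class with $n_i\ge n/(2l)$. Its parameter $c_i=dn_i/n$ lies in $[\ln l,d]$, so the corresponding $x_i$ is at most $\delta/2$ for large $l$. The giant component contains more than half of $A_i$ and therefore lies in $K_i$. Given $R[A_i]$, each vertex outside $A_i$ independently has no random edge to the giant with probability $x_i+o(1)$. Thus, with probability $1-o(1)$, all these classes satisfy

$$|K_i|\ge(1-\delta)n_i,\qquad|B(K_i)|\le(x_i+o(1))n.$$

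Call this event $\mathcal E'$ and assume it. The largest class shows that $L\ge(l-1)(1-\delta)n/l$. So every active label has $n_i\ge(1-\delta)n/l$, and hence

$$x_i\le e^{-(1-\delta)^2d/l}\le l^{-2}.$$

For large $l$, it follows that $n_i-|K_i|\le|B(K_i)|\le\delta n/l\le\gamma n$. The test in Algorithm 1 succeeds.

*The pieces are cheap.* Let $W$ be the nonempty remote part of a piece for an active label $i$. It is linked, has size $s\le\delta n/l$, and satisfies $N(v)\cap A_i\subseteq W$ for every $v\in W$. The piece has $\lambda(Q)=O(4^se^{|N[W]|/d})$.

For each class with $n_i\ge(1-\delta)n/l$, we bound the unconditional expected sum of $4^se^{|N[W]|/d}$ over all sets $W$ with these properties. The count is that of Lemma 8, with three factors.

- The trees $\Gamma$, weighted by $\rho^{|F|}$, and the choices of $W$ in them contribute at most $\sum_{u\le2s}n(16d)^u\le2n(16d)^{2s}$.
- At least $s(1-3\delta)n/l$ pairs between $W$ and $A_i\setminus V(\Gamma)$ must be absent. By independence, this contributes at most $e^{-(1-3\delta)ds/l}$.
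- The remaining pairs give $4^se^{|N[W]|/d}$ a conditional expectation of at most $(4e^6)^s$.

The expected sum is therefore at most

$$2n\sum_{s\ge1}\Big(1024\,e^6\,d^2\,e^{-(1-3\delta)d/l}\Big)^s.$$

At $d=(2+\varepsilon)l\ln l$, the base of this series is at most a constant depending on $\varepsilon$ times $l^{-\varepsilon/2}\ln^2l$. For large $l$, the base also decreases as $d$ grows beyond this value. It is therefore at most $1/2$, and the sum is at most $2n$.

By Lemma 4(a), the running time restricted to $\mathcal E'$ has expectation $O(n)$. Dividing by $\Pr[\mathcal E']=1-o(1)$ proves the statement. □
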